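# An Elementary Existence Proof for Markov Logic in Infinite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla and Domingos (2007) showed that a Markov logic network (MLN) has a Gibbs measure whenever every ground atom has finitely many neighbors. They derived this from the general theory of Gibbs measures. We give a short, self-contained proof. The marginals of the finite truncations of an MLN lie in fixed finite-dimensional linear spaces, so their limits do too, and a one-line calculation turns this into the Gibbs property. The proof allows hard clauses, so it also replaces the separate argument for the satisfiability theorem. We then prove the uniqueness theorem directly, with its constant raised from 2 to the optimal value 4. Finally, we show that the one non-constructive step of the existence proof cannot be replaced by an algorithm.

## 1 Introduction

Markov logic (Richardson & Domingos, 2006) describes a distribution over possible worlds by a list of weighted formulas. Over a finite domain, one multiplies a factor for each ground clause and normalizes. Function symbols make the domain infinite, and this product then loses its meaning. Singla and Domingos (2007) resolved the problem by asking for a Gibbs measure: a measure that gives every finite set of atoms the prescribed conditional distribution. Their main result, on which the semantics rests, is that every locally finite MLN has one. They also gave a condition for uniqueness, and characterized satisfiability by means of infinite weights.

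None of these three results can be checked from their paper alone. Existence and uniqueness are reduced to theorems in Georgii (1988). Satisfiability has a separate compactness argument, whose details are left to a technical report. Textbook existence proofs are more accessible, but they first establish a consistency identity for the conditional distributions, a compactness theorem for measures, and a continuity property that allows passage to the limit.

In this paper we work with finite tables of probabilities instead. Taking a limit of finite models is a classical idea, and our outline is closest to that of Ruelle (1978). The simplification lies in what is carried through the limit: only the fact that a table has a certain factor. This fact is evident for a finite MLN, survives limits because it is linear, and is unaffected by zeros. Beyond finite sums, we use the Bolzano–Weierstrass theorem and two basic facts of measure theory.

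After fixing notation, we prove existence and uniqueness, and give two examples that limit further improvement. We then deduce the satisfiability theorem, and close by comparing our proof with earlier ones.

## 2 Background

### 2.1 First-Order Logic

We keep the conventions of Singla and Domingos (2007). Interpretations are Herbrand interpretations, and existentially quantified variables range over finite domains. A knowledge base can therefore be written as a finite set of universally quantified clauses. Substituting ground terms for the variables gives countably many *ground clauses* over a countable set $\mathbf S=\{X_1,X_2,\dots\}$ of *ground atoms*.

A *world* is an element $\omega$ of $\Omega=\{0,1\}^{\mathbf S}$. For a ground clause $C$, let $f_C(\omega)$ be 1 if $C$ holds in $\omega$ and 0 otherwise, and let $|C|$ be the number of atoms in $C$. A knowledge base is *satisfiable* if some world satisfies all its ground clauses.

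### 2.2 Gibbs Measures

A *basic event* fixes the values of finitely many atoms, and these events generate the $\sigma$-algebra on $\Omega$. A *prefix* of length $k$ is an assignment $u\in\{0,1\}^k$ to $X_1,\dots,X_k$. We write $\mu(u)$ for the probability that a world drawn from $\mu$ begins with $u$, and call this function on $\{0,1\}^k$ the *$k$th marginal* of $\mu$.

We use two facts from measure theory (Billingsley, 1995, Sections 2–3):

1. Lebesgue measure on $[0,1)$ exists.
2. Two probability measures are equal if they agree on a family of events that generates the $\sigma$-algebra and is closed under finite intersections.

For all large $k$, a given basic event is a disjoint union of events specified by prefixes of length $k$. Hence two measures with the same $k$th marginal for infinitely many $k$ are equal.

Suppose that for each finite $\mathbf X\subset\mathbf S$ we are given a conditional distribution of $\mathbf X$ given the other atoms. Write $\gamma_{\mathbf X}(\omega)$ for the probability it gives to the values of $\omega$ on $\mathbf X$, given the values of $\omega$ elsewhere. Let $\mu\gamma_{\mathbf X}$ be the distribution obtained by drawing a world from $\mu$ and then redrawing $\mathbf X$ according to $\gamma_{\mathbf X}$.

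**Definition 1.** *A probability measure $\mu$ is a* Gibbs measure *for $(\gamma_{\mathbf X})$ if $\mu\gamma_{\mathbf X}=\mu$ for every finite $\mathbf X$.*

## 3 Infinite MLNs

### 3.1 Definition

An MLN is a finite set of weighted formulas. The weight of a formula is shared equally among its clauses, and each ground clause $C$ inherits a weight $w_C$ from the clause it instantiates. We call $C$ *soft* if $w_C$ is real. We also allow *hard* clauses, with $w_C=\infty$.

**Definition 2.** *Two atoms are* neighbors *if they occur in a common ground clause. An MLN or knowledge base is* locally finite *if every atom has finitely many neighbors.*

In a locally finite MLN, each atom occurs in only finitely many ground clauses. Indeed, each such clause is an instance of one of finitely many clauses, and is built from the atom and its neighbors. For finite $\mathbf X$ we may therefore define

$$
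\phi_C=\begin{cases}e^{w_Cf_C}&\text{if $C$ is soft,}\\ f_C&\text{if $C$ is hard,}\end{cases}
\qquad
W_{\mathbf X}=\prod_{C\text{ meets }\mathbf X}\phi_C,
\qquad
Z_{\mathbf X}(\omega)=\sum_{\omega'\sim\omega}W_{\mathbf X}(\omega').
$$

Here $C$ *meets* $\mathbf X$ if it contains an atom of $\mathbf X$, and $\sim$ denotes agreement outside $\mathbf X$.

If all clauses are soft, the conditional distributions of the MLN are $\gamma_{\mathbf X}=W_{\mathbf X}/Z_{\mathbf X}$. This is Equation 5 of Singla and Domingos (2007). Following their treatment of infinite weights, we define $\gamma_{\mathbf X}$ in general by giving the hard clauses a common weight $w$ and letting $w\to\infty$. The limit is concentrated on the assignments to $\mathbf X$ that satisfy the most hard clauses meeting $\mathbf X$. In all cases,

$$
Z_{\mathbf X}\,\gamma_{\mathbf X}=W_{\mathbf X}. \tag{1}
$$

To see this for hard clauses, divide each hard factor by $e^w$. This leaves the conditional distribution unchanged, and $e^{w(f_C-1)}\to f_C$.

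We say that $k$ *covers* $\mathbf X$ if the first $k$ atoms include $\mathbf X$ and all neighbors of its atoms. By local finiteness, every large $k$ covers $\mathbf X$. For such $k$, the functions $W_{\mathbf X}$, $Z_{\mathbf X}$ and $\gamma_{\mathbf X}$ depend only on the prefix of length $k$.

### 3.2 Existence

To see the idea, consider the chain defined by $\mathtt{Q(x)\Rightarrow Q(s(x))}$. Cut it off after $n$ atoms, and sum out all but the first $k$. The result is the product of the clause factors on these $k$ atoms, times a function of the $k$th atom alone. That function changes with $n$, but the dependence on the earlier atoms does not. The following definition records the part that stays fixed.

**Definition 3.** *Let $k$ cover $\mathbf X$. Then $\mathcal F_k(\mathbf X)$ is the set of functions on $\{0,1\}^k$ of the form $W_{\mathbf X}\,r$, where $r$ is a real function that does not depend on the atoms in $\mathbf X$.*

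This is a linear subspace of $\mathbb R^{2^k}$, and hence closed.

**Lemma.** *If the $k$th marginal of $\mu$ lies in $\mathcal F_k(\mathbf X)$ for infinitely many $k$ covering $\mathbf X$, then $\mu\gamma_{\mathbf X}=\mu$.*

*Proof.* For each such $k$ and each $u\in\{0,1\}^k$, Equation 1 gives

$$
\mu\gamma_{\mathbf X}(u)=\gamma_{\mathbf X}(u)\sum_{v\sim u}\mu(v)=\gamma_{\mathbf X}(u)\,Z_{\mathbf X}(u)\,r(u)=W_{\mathbf X}(u)\,r(u)=\mu(u).\qquad\square
$$

We can now prove the main theorem. When there are no hard clauses, it is exactly Theorem 1 of Singla and Domingos (2007).

**Theorem 1.** *Let $\mathbf L$ be a locally finite MLN in which every finite set of hard ground clauses is satisfiable. Then $\mathbf L$ has a Gibbs measure under which each hard ground clause holds with probability 1.*

*Proof.* **Truncate.** Let $P_n$ be the distribution on $\{0,1\}^n$ proportional to $\prod_C\phi_C$, the product being over the ground clauses whose atoms are all among the first $n$. By hypothesis, this product is not identically zero. For $k\le n$, let $P_{n,k}$ be the result of summing out $X_{k+1},\dots,X_n$. If $k$ covers $\mathbf X$, then $W_{\mathbf X}$ comes out of this sum, and the remaining factors do not mention $\mathbf X$. Thus

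$$
P_{n,k}\in\mathcal F_k(\mathbf X). \tag{2}
$$

**Select.** By Bolzano–Weierstrass, we can successively choose infinite sets of integers $N_1\supseteq N_2\supseteq\cdots$ such that $P_{n,k}$ converges to some $p_k$ as $n\to\infty$ in $N_k$. Let $p_0$ give mass 1 to the empty prefix. Taking limits along $N_{k+1}$ gives

$$
p_k(u)=p_{k+1}(u0)+p_{k+1}(u1). \tag{3}
$$

**Sample.** Assign the interval $[0,1)$ to the empty prefix. Using Equation 3, recursively cut the interval $I_u$ of each prefix $u\in\{0,1\}^k$ into half-open intervals $I_{u0}$ and $I_{u1}$, possibly empty, of lengths $p_{k+1}(u0)$ and $p_{k+1}(u1)$. The intervals containing a point $t\in[0,1)$ spell out a world, which begins with $u$ exactly when $t\in I_u$. For uniform $t$, the distribution $\mu$ of this world therefore has marginals $p_k$.

Since $\mathcal F_k(\mathbf X)$ is closed, Equation 2 gives $p_k\in\mathcal F_k(\mathbf X)$ whenever $k$ covers $\mathbf X$. By the Lemma, $\mu$ is a Gibbs measure. A prefix that assigns all the atoms of a hard clause and violates it has probability 0 under every $P_{n,k}$, and hence under $\mu$. $\square$

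We have written the proof for infinite $\mathbf S$. If $\mathbf S$ is finite, take $\mu=P_{|\mathbf S|}$ and apply Equation 2 and the calculation in the Lemma with $k=n=|\mathbf S|$.

### 3.3 Uniqueness

Redrawing an atom leaves every Gibbs measure unchanged. We can therefore compare two Gibbs measures by drawing a world from each, and then redrawing atoms in both worlds with the same random numbers. When the weights are small, this drives the worlds together. The method is Dobrushin's (1968, 1970), and local finiteness lets us carry it out with finitely many redraws. Singla and Domingos (2007, Theorem 2) state the next result with 2 in place of 4.

**Theorem 2.** *A locally finite MLN with real weights has exactly one Gibbs measure if*

$$
D:=\sup_i\sum_{C\ni X_i}(|C|-1)\,|w_C|<4. \tag{4}
$$

*Proof.* Theorem 1 gives existence. The conditional probability that $X_i$ is true is $q_i=1/(1+e^{-h_i})$, where

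$$
h_i=\sum_{C\ni X_i}w_C\left(f_C|_{X_i=1}-f_C|_{X_i=0}\right).
$$

For a fixed clause $C$, the difference in parentheses depends only on the other atoms of $C$. It takes all its values in $\{0,1\}$ or all in $\{0,-1\}$. Since the logistic function has slope at most $1/4$,

$$
|q_i(\omega)-q_i(\omega')|\le\frac14\sum_{C\ni X_i}|w_C|\sum_{X_j\in C,\ j\ne i}\mathbf 1[\omega_j\ne\omega'_j]. \tag{5}
$$

Let $\mu$ and $\nu$ be Gibbs measures, and put $a=D/4<1$. A *coupling* is a random pair $(\omega,\omega')$ with marginals $\mu$ and $\nu$. Write $d_j=\Pr(\omega_j\ne\omega'_j)$. To *update* $X_i$, draw a fresh uniform $U\in[0,1)$ and reset $\omega_i$ to $\mathbf 1[U<q_i(\omega)]$ and $\omega'_i$ to $\mathbf 1[U<q_i(\omega')]$. By Definition 1, the result is again a coupling. Among the $d_j$, only $d_i$ changes, and its new value is the expectation of the left side of Equation 5. So if $d_j\le b$ for all neighbors $X_j$ of $X_i$, the update makes $d_i\le ab$.

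We claim that for every $m\ge0$ and finite $\mathbf X$, some coupling has $d_i\le a^m$ throughout $\mathbf X$. For $m=0$, take independent worlds. To pass from $m$ to $m+1$, take a coupling with the bound $a^m$ on $\mathbf X$ and its neighbors, and update each atom of $\mathbf X$ once. Each update preserves these bounds and improves its own to $a^{m+1}$.

It follows that $|\mu(\mathbf X=\mathbf x)-\nu(\mathbf X=\mathbf x)|\le|\mathbf X|\,a^m$ for every assignment $\mathbf x$ and every $m$. Hence $\mu=\nu$. $\square$

### 3.4 Non-unique MLNs

Two questions remain. Can the constant in Theorem 2 be raised further? And when weights are large, so that there may be many measures, can the selection step of Theorem 1 be replaced by an algorithm that produces one of them? Both answers are negative. The proofs of our theorems do not depend on this section.

We use a standard calculation for the Ising model on a tree (Preston, 1974). Place atoms at the vertices of a complete $d$-ary tree of depth $m$. On each edge $\{A,B\}$, put the clauses $\neg A\lor B$ and $A\lor\neg B$, each of weight $\log\lambda$, where $\lambda>1$. Up to a constant, the edge then contributes $\lambda$ if its ends agree and 1 otherwise. Give each leaf a further factor $t>0$ when it is true, and call the resulting distribution $T_{m,t}$.

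Summing out the $d$ leaves below a vertex gives $(\lambda t+1)^d$ if the vertex is true, and $(t+\lambda)^d$ if it is false. Suppose that

$$
t=\left(\frac{\lambda t+1}{t+\lambda}\right)^d. \tag{6}
$$

Then summing out the last level of $T_{m,t}$ gives $T_{m-1,t}$. In particular, the root is true with probability $t/(1+t)$.

**Proposition 1.** *For every $c>4$, some locally finite MLN with $D<c$ has more than one Gibbs measure.*

*Proof.* Take one constant, unary functions $g_1,\dots,g_d$ with $d\ge2$, and the two clauses of each formula $Q(x)\Leftrightarrow Q(g_j(x))$. Give each clause weight $\log\lambda$. The ground network is the infinite $d$-ary tree, and $D=2(d+1)\log\lambda$.

Let $\lambda>(d+1)/(d-1)$. Equation 6 has the solution $t=1$, where its right side has slope $d(\lambda-1)/(\lambda+1)>1$. As the right side is continuous and bounded, there is another solution $t>1$.

List the atoms level by level. For either solution, the distributions $T_{m,t}$ are consistent, so the sampling step of Theorem 1 gives a measure with these marginals. For large $m$, the leaf factors do not involve a given finite $\mathbf X$, so the measure is Gibbs by the Lemma. The two measures differ at the root. Finally, $D$ can be made arbitrarily close to $2(d+1)\log\frac{d+1}{d-1}$, which tends to 4 as $d\to\infty$. $\square$

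**Proposition 2.** *There is a locally finite MLN, whose clause weights are logarithms of positive rationals, with the following property. For none of its Gibbs measures $\mu$ is there an algorithm that, given a ground atom $A$, returns a rational within $1/4$ of $\mu(A=1)$.*

*Proof.* Counter machines compute all partial computable functions (Minsky, 1967). Let $M$ be a deterministic counter machine that, on input $e$, runs the $e$th program on $e$. It accepts if the output is 0, rejects if the output is 1, and otherwise runs forever. No decidable set contains all accepted inputs and no rejected ones, since a program for its indicator function would be wrong on its own index.

Write counter values as numerals $0,s(0),\dots$. Each instruction of $M$ gives one or two rules $\rho:(a,\mathbf t)\to(b,\mathbf t')$, where $a,b$ are states and $\mathbf t,\mathbf t'$ are tuples of counter terms. One counter is rewritten by $x\to s(x)$, $s(x)\to x$ or $0\to0$, and the others are distinct, unchanged variables.

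Introduce a predicate $Q_a$ for each state, and a second type of term, *addresses*, built from a constant $o$ and unary functions $g_{\rho,1},g_{\rho,2}$. For each rule $\rho$ and $j=1,2$, include the two clauses of

$$
Q_a(\mathbf t,y)\Leftrightarrow Q_b(\mathbf t',g_{\rho,j}(y)),
$$

each of weight $\log(7/2)$. Add the unit clauses $Q_{\rm accept}(\mathbf x,y)$ and $Q_{\rm reject}(\mathbf x,y)$, of weights $\log4$ and $\log(1/4)$. Every variable of a clause occurs in each of its literals, so the MLN is locally finite.

In a ground instance of the displayed formula, call the left atom a parent of the right one. An atom has at most one parent, because its address names the rule, and the right side of a rule determines the left. The atom $R_e=Q_{\rm start}(s^e(0),0,\dots,0,o)$ has no parent. Halting configurations have no children, and all others have two.

Hence, if $M$ halts on $e$, the connected component $\mathbf X$ of $R_e$ is a finite complete binary tree whose leaves carry the halting configuration. It has no outside neighbors, so every Gibbs measure has marginal $\gamma_{\mathbf X}$ on it. For $d=2$ and $\lambda=7/2$, both $t=4$ and $t=1/4$ solve Equation 6. Thus $\mu(R_e=1)$ is $4/5$ if $M$ accepts $e$, and $1/5$ if it rejects $e$. Comparing the algorithm's answer with $1/2$ would decide a set separating the two cases, which is impossible. $\square$

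For this MLN, all the tables $P_{n,k}$ are rational and computable. It is therefore the choice of the limits $p_k$ that cannot be made effective, and every other existence proof must also contain a non-effective step.

## 4 Satisfiability and Entailment

Given a knowledge base $\mathbf K$, let $\mathbf L_\infty$ be the MLN in which all its clauses are hard. Because Theorem 1 allows hard clauses, Theorem 4 of Singla and Domingos (2007) needs no further construction.

**Definition 4.** *A* satisfying measure *for $\mathbf L_\infty$ is a Gibbs measure under which each ground clause holds with probability 1.*

**Theorem 3.** *A locally finite knowledge base $\mathbf K$ is satisfiable if and only if $\mathbf L_\infty$ has a satisfying measure.*

*Proof.* If $\mathbf K$ is satisfiable, apply Theorem 1. Conversely, under a satisfying measure, the worlds that violate some ground clause form a countable union of null sets. So some world violates none. $\square$

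**Corollary.** *Let $\mathbf K\cup\{\neg\alpha\}$ be a locally finite knowledge base. Then $\mathbf K$ entails $\alpha$ if and only if the MLN that makes all clauses of $\mathbf K\cup\{\neg\alpha\}$ hard has no satisfying measure.*

This follows because $\mathbf K$ entails $\alpha$ exactly when $\mathbf K\cup\{\neg\alpha\}$ is unsatisfiable.

## 5 Related Work

Gibbs measures in the sense of Definition 1, and their construction as limits of finite systems, are due to Dobrushin (1968) and Lanford and Ruelle (1969). Singla and Domingos (2007) use the version in Georgii (1988, Chapter 4). They quote that a net of conditional distributions has a cluster point, and that locality makes every cluster point a Gibbs measure. For satisfiability, they use Herbrand's theorem in one direction and nested images of compact sets of distributions in the other. Theorem 1 and countable additivity replace all of these arguments.

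The simplest complete existence proofs we know are those of Friedli and Velenik (2017, Chapter 6) and Ruelle (1978, Chapter 1). The first compares with ours as follows.

| Task | Friedli and Velenik | This paper |
|---|---|---|
| Define finite models | Fix a boundary condition | Keep the clauses on the first $n$ atoms |
| Check their conditionals | Prove $\gamma_{\mathbf Y}\gamma_{\mathbf X}=\gamma_{\mathbf Y}$ for $\mathbf X\subseteq\mathbf Y$ | Take a factor out of a sum |
| Obtain a measure | Prove sequential compactness of the space of measures, using a diagonal sequence and an extension theorem | Apply Bolzano–Weierstrass level by level and cut intervals |
| Show that it is Gibbs | Use quasilocality and convergence on continuous functions | Use that a subspace of $\mathbb R^{2^k}$ is closed, and the Lemma |

Ruelle's treatment is the closest to ours. He takes subsequential limits of finite models without boundary conditions, allows locally finite hard constraints, and then verifies the conditional probabilities of the limit. Our proof is a simplification of that argument and does not rest on a new principle. Its saving is that the verification reduces to membership in $\mathcal F_k(\mathbf X)$, with no approximation and no conditioning on infinitely many atoms. Both books also cover interactions of infinite range, which accounts for part of their length and which locally finite MLNs do not need. Our gain over them is accordingly smaller than our gain over the original proofs.

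The remaining ingredients also have precedents. Cutting intervals is the standard way to realize a random binary sequence on $[0,1)$. The Lemma is a finite form of the description of Gibbs measures by probability ratios, treated in general by Borsato and MacDonald (2020). Kachapova and Kachapov (2018) give a more constructive existence proof by series estimates, for lattice models at high temperature. Proposition 2 shows that no effective construction can cover all locally finite MLNs.

The constant 2 used by Singla and Domingos comes from Simon's (1979) estimate for general potentials, combined with Dobrushin's theorem. The coupling in Theorem 2 is classical; see also Weitz (2005). The improvement to 4 uses the fact that a clause is monotone in each of its atoms.

Proposition 2 applies the classical device of computably inseparable sets, due to Kleene. Related undecidability results appear in Jaeger (1998) for infinite relational Bayesian networks, and in Gayral, Sablik and Taati (2023) for lattice models near zero temperature.

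## 6 Conclusion

The existence theorem for locally finite MLNs follows from three steps: truncate the network, select limits of its finite marginals, and sample a world from them. The same proof gives the satisfiability theorem, and a finite coupling argument gives uniqueness with the best constant for a condition of this form. The selection step cannot be made effective in general. It would be useful to identify classes of MLNs with large weights for which it can.
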